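\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\Real}{Re}
\DeclareMathOperator{\Imag}{Im}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\sign}{sign}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\G}{\mathcal G}

\begin{document}

\title[Green's function for a randomly perturbed coefficient]{The exponent $3/5$ for Green's function\\ of the bounded solutions problem\\ with a randomly perturbed coefficient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass{Primary 65F60; Secondary 60B20, 34D09}
\keywords{bounded solutions problem, Green's function, exponential dichotomy, matrix sign function, smoothed analysis}

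\begin{abstract}
Let $A$ be an arbitrary $n\times n$ matrix with $\|A\|\le1$. Let $B$ be obtained by adding to its entries independent complex Gaussian variables of variance $\sigma^2/n$, where $0<\sigma\le1$. With probability close to one and up to logarithmic factors, Green's function of the bounded solutions problem for $x'-Bx=f$ is shown to be at most $n^{3/5}/\sigma$, to decay at a rate at least $\sigma^2/n$, and to have integral at most $n^{3/2}/\sigma^2$. The first bound also holds for the matrix sign function. All three powers of $n$ are attained for $A=0$, $\sigma=1$.
\end{abstract}

\maketitle

\section*{Introduction}

Estimates of a function of a non-normal matrix in terms of its Schur form $D+N$ usually grow exponentially with the size $n$ of the matrix. The model is Van Loan's estimate of the exponential~\cite{VL}. Kurbatov and Kurbatova~\cite{KK} extended it to Green's function $\G(B,\cdot)$ of the equation
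\begin{equation}\label{e:eq}
x'(t)-Bx(t)=f(t),\qquad t\in\mathbb R,\tag{$*$}
\end{equation}
that is, to the kernel which produces the bounded solution $x$ from a bounded $f$. Let $\gamma^-$ and $\gamma^+$ be the distances from the imaginary axis to the left and right parts of the spectrum. As $t\to0$, their bound tends to
\begin{equation*}
\sum_{k=0}^{n-1}\binom{2k}{k}\Bigl(\frac{\|N\|}{\gamma^-+\gamma^+}\Bigr)^k.
\end{equation*}
For other estimates, and for their role in the numerical dichotomy of the spectrum, see~\cite{God,KK18}.

Bidiagonal matrices show that exponential growth does occur. In practice, however, a coefficient is known only up to an error, and some algorithms for splitting the spectrum add a random error on purpose~\cite{BGKS}. We therefore ask, in the spirit of smoothed analysis~\cite{SST}, how large Green's function can be after a small random perturbation of an \emph{arbitrary} matrix.

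This paper finds the exact powers of $n$. Let $n\ge2$, $\|A\|\le1$, $0<\sigma\le1$, $0<\varepsilon\le1$, and $B=A+\sigma W$, where the entries of $W$ are independent complex Gaussians of variance $1/n$. Then, with probability at least $1-\varepsilon-2e^{-n}$,
\begin{equation}\label{e:intro}
\|\G(B,t)\|\le\frac{L^C\,n^{3/5}}{\varepsilon^{1/4}\sigma}\exp\Bigl(-\frac{\varepsilon\sigma^2|t|}{L^Cn}\Bigr),\qquad
\int_{-\infty}^{\infty}\|\G(B,t)\|\,dt\le\frac{L^C\,n^{3/2}}{\varepsilon\sigma^2},\tag{$**$}
\end{equation}
where $L=\log(C_0n/(\sigma\varepsilon))$ and $C$, $C_0$ are absolute constants (Corollary~\ref{c:gauss}). The main result (Theorem~\ref{t:main}) also covers a class of smooth non-Gaussian complex distributions, whose entries may be dependent. None of the three powers of $n$ in~\eqref{e:intro} can be improved (Theorem~\ref{t:sharp}). The exponent $3/5$ is due to pairs of eigenvalues which lie on opposite sides of the axis at distance about $n^{-3/5}$ from each other.

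Banks, Kulkarni, Mukherjee, and Srivastava~\cite{BKMS} bounded the eigenvector condition number of $B$, and hence $\sup_t\|\G(B,t)\|$, by $O(n^{3/2}/\sigma)$. Integrating the least singular value estimate of~\cite{BKMS,SST} along a contour gives $O(n/\sigma)$, the best earlier bound known to us. For $B=W$ the resolvent has norm of order $n$ at a typical point of the unit disc, so that method cannot go further. The decay rate in~\eqref{e:intro} comes from a Wegner estimate of the kind proved, with a factor $n^{o(1)}$, by Erd\H{o}s and Ji~\cite{EJ}. The main new point is the factor $n^{3/5}$.

To obtain it we show that resolvents at different points are large in nearly orthogonal directions. For Ginibre and i.i.d.\ matrices, decorrelation of this kind is known from exact formulas and local laws~\cite{BD,CM,CEX}. We use two other devices, which work for every $A$. Multiplying by an auxiliary random matrix turns $B-z$ into a pencil whose value at one point stays random when its value at another point is fixed. Conditioning on a randomly sampled almost null vector preserves a plurisubharmonicity property of the density.

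\section{Green's function and regular random matrices}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $s_1(Y)$ for the least singular value, and $|Y|=(Y^*Y)^{1/2}$.

Suppose that $B$ has no imaginary eigenvalues. Let $P^-$ and $P^+$ be its spectral projectors for the left and right half-planes, so that $\sign B=P^+-P^-$. \emph{Green's function} is
\begin{equation*}
\G(B,t)=\begin{cases}e^{Bt}P^-,&t>0,\\-e^{Bt}P^+,&t<0.\end{cases}
\end{equation*}
Its Fourier transform is $(i\omega-B)^{-1}$. If a half-plane contains no eigenvalues, the corresponding distance $\gamma^\pm$ is $+\infty$.

\begin{theorem}[{\cite[Ch.~II, Theorem 4.1]{DK}}]
If $B$ has no imaginary eigenvalues and $f$ is bounded and continuous, then $x=\G(B,\cdot)*f$ is the only bounded solution of~\eqref{e:eq}.
\end{theorem}

The \emph{Levi form} of a real $C^2$ function $V$ at a point $\xi$ in a direction $\dot\xi$ is $\partial_\zeta\partial_{\bar\zeta}V(\xi+\zeta\dot\xi)|_{\zeta=0}$. We call a random complex $n\times n$ matrix $X$ \emph{$\sigma$-regular} if it has a positive $C^2$ density $p$ and the Levi form of $-\log p$ is everywhere at most $n\sigma^{-2}\|\dot X\|_F^2$. In this case $X^T$ is $\sigma$-regular, and $(X-a)/b$ is $\sigma/b$-regular for $a\in\mathbb C$, $b>0$.

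The \emph{Ginibre matrix} $W$ has density proportional to $\exp(-n\|W\|_F^2)$. Thus $A+\sigma W$ is $\sigma$-regular for every $A$. So is $A+\sigma n^{-1/2}(\xi_{jk})$ when the $\xi_{jk}$ are independent with $C^2$ densities $e^{-V_{jk}}$ on $\mathbb C$ and $\Delta V_{jk}\le4$. By~\cite[Lemma 2.2]{BKMS},
\begin{equation}\label{e:W}
\PP\{\|W\|>4\}\le2e^{-n}.
\end{equation}

In Sections~\ref{s:ball}--\ref{s:est} we fix $n\ge2$, $0<\sigma\le1$, $0<\varepsilon\le1$, and put
\begin{equation*}
\beta=\frac{C_0n}{\sigma\varepsilon},\qquad L=\log\beta,\qquad m=\lceil50L\rceil,\qquad\eta=\frac{\sigma}{54\sqrt n}.
\end{equation*}
Here $C_0$ is a sufficiently large absolute constant. The letters $C$ and $c$ denote positive absolute constants which do not depend on $C_0$ and may change from line to line. Note that $e^{-m}\le\beta^{-50}$.

\section{Small ball estimates}\label{s:ball}

Let $\xi$ be a random point of a finite-dimensional complex affine space, with density $q$. Fix a Borel set $\Omega$ (the whole space unless stated otherwise), and write $\PP_\Omega(\mathcal E)=\PP\{\xi\in\mathcal E\cap\Omega\}$. A linear map $J$ from $\mathbb C^r$ to the space of directions is \emph{admissible} if, for every $\xi\in\Omega$, the function $w\mapsto\log q(\xi+Jw)+\|w\|^2$ is plurisubharmonic in the ball $\|w\|<\sqrt r$.

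\begin{proposition}\label{p:ball}
If $J$ is admissible, then
\begin{equation*}
\PP_\Omega(\mathcal E)\le\sup_{\xi'}\vol\{w\in\mathbb C^r:\xi'+Jw\in\mathcal E\}.
\end{equation*}
\end{proposition}
\begin{proof}
For $\xi\in\Omega$ the function $q(\xi+Jw)e^{\|w\|^2}$ is subharmonic in the ball, whose volume is $(\pi r)^r/r!\ge e^r$. The mean value inequality gives $q(\xi)\le\int q(\xi+Jw)\,dw$. Integrate over $\mathcal E\cap\Omega$ and change the order of integration.
\end{proof}

We shall often first fix the values of some linear functions of $\xi$ which are constant in the directions of $J$. The conditional density is a multiple of a restriction of $q$. So the proposition still applies, and $J$ may depend on the fixed values.

Let $Z=Z(\xi)$ be a complex-affine matrix function. We call $Z$ \emph{$\rho$-mobile} if there is a linear map $\Lambda$ with $Z(\xi+\Lambda E)=Z(\xi)+\rho E$ such that $\Lambda\circ U$ is admissible for every linear isometry $U$ of $\mathbb C^r$, $r\le n$, into the matrices with the Frobenius norm. For example, if $\xi=X$ is $\sigma$-regular, then $X-z$ is $\eta$-mobile.

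For $s>0$ put
\begin{equation*}
Q_s(Z)=s^2(Z^*Z+s^2)^{-1},\qquad k_s(Z)=\tr Q_s(Z).
\end{equation*}
The number $k_s$ is a smoothed count of the singular values below $s$. It satisfies $k_s\le k_{2s}\le4k_s$.

For an invertible $Y$ and a unit vector $v$, let $\nu=\nu(Y,v)$ be a unit normal to $Y(v^\perp)$, chosen as a function of the restriction $Y|_{v^\perp}$. Put $F=F(Y,v)=\nu^*Yv$. Then $\nu^*Y=Fv^*$, and so
\begin{equation}\label{e:row}
v^*Y^{-1}=\nu^*/F.
\end{equation}
We regard $Y|_{v^\perp}$ as a matrix with $n-1$ columns, using an orthonormal basis of $v^\perp$.

\begin{proposition}\label{p:col}
Let $v,y\in\mathbb C^n$ be fixed unit vectors, and let $s,u>0$.
\begin{itemize}
\item[(i)] If $Y$ is $n\times n$ and $\rho$-mobile, then $\PP_\Omega\{\|v^*Y^{-1}\|\ge1/u\}\le\pi u^2/\rho^2$.
\item[(ii)] If $Z$ is $n\times n$ or $(n-1)\times n$ and $\rho$-mobile, then
\begin{equation*}
\PP_\Omega\Bigl\{k_s(Z)\ge4m,\ \ v^*Q_s(Z)v>\Bigl(1+\frac{\rho^2k_s(Z)}{60Ls^2}\Bigr)^{-1}\Bigr\}\le e^{-m}.
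\end{equation*}
\item[(iii)] If $Y$ is $n\times n$ and $(Y|_{v^\perp})^T$ is $\rho$-mobile, then
\begin{equation*}
\PP_\Omega\bigl\{k_s(Y)\ge4m,\ \ |\nu(Y,v)^*y|^2>(1+\rho^2/s^2)^{-1}\bigr\}\le e^{-m}.
\end{equation*}
\end{itemize}
\end{proposition}

Part (i) is the argument of~\cite{SST}. Part (ii) combines the Schur complement formula, used as in~\cite{ESY}, with a small ball estimate of the type proved in~\cite{RV}.

\begin{proof}
(i) Fix $Y|_{v^\perp}$. Adding $\rho w\nu v^*$ to $Y$, where $w\in\mathbb C$, adds $\rho w$ to $F$. Apply~\eqref{e:row} and Proposition~\ref{p:ball}.

(ii) We may assume $n\ge4m$. Fix $Z_0=Z|_{v^\perp}$ and put $D=s^2(Z_0Z_0^*+s^2)^{-1}$. The Schur complement formula gives
\begin{equation*}
v^*Q_s(Z)v=\bigl(1+s^{-2}(Zv)^*D(Zv)\bigr)^{-1}.
\end{equation*}
Let $1\ge d_1\ge d_2\ge\dots$ be the eigenvalues of $D$, and let $r>m$ maximize $rd_r$. Since $Z_0Z_0^*\le ZZ^*$, we have $\tr D\ge k_s(Z)-1$. Hence $k_s(Z)\ge4m$ implies
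\begin{equation*}
\tfrac12k_s(Z)\le\sum_{j>m}d_j\le rd_r\sum_{m<j\le n}\frac1j\le Lrd_r.
\end{equation*}
Let the columns of $U$ be orthonormal eigenvectors for $d_1,\dots,d_r$. Adding $\rho Uwv^*$ to $Z$ adds $\rho w$ to $U^*Zv$. By Proposition~\ref{p:ball},
\begin{equation*}
\PP_\Omega\{\|U^*Zv\|^2\le\rho^2r/30\}\le\frac{(\pi r/30)^r}{r!}\le e^{-r}\le e^{-m}
\end{equation*}
conditionally on $Z_0$. Outside this event, $k_s(Z)\ge4m$ implies
\begin{equation*}
(Zv)^*D(Zv)\ge\rho^2rd_r/30\ge\rho^2k_s(Z)/(60L).
\end{equation*}

(iii) The matrix $Z=(Y|_{v^\perp})^T$ satisfies $Z\bar\nu=0$ and $k_s(Z)\ge k_s(Y)$. In particular, $Q_s(Z)\ge\bar\nu\bar\nu^*$. Apply (ii) to the vector $\bar y$ and use $4m\ge60L$.
\end{proof}

Let $\mathcal S=\{\eta,\eta/2,\dots,s_*\}$, where $s_*$ is the first term not exceeding $\eta/\sqrt n$. This set has at most $2L$ elements, and $s_*\ge1/\beta$. For a square matrix $Y$, let $\tau(Y)$ be the least $s\in\mathcal S$ with $k_s(Y)\ge4m$. If there is no such $s$, put $\tau(Y)=\eta$. Thus
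\begin{equation}\label{e:tau}
\tau(Y)=s>s_*\ \Longrightarrow\ k_s(Y)\le16m,\qquad
\tau(Y)\le s<\eta\ \Longrightarrow\ k_s(Y)\ge4m.
\end{equation}

\begin{corollary}\label{c:small}
{\rm(i)} If $Y$ is $n\times n$ and $\eta$-mobile, then $\PP_\Omega\{\tau(Y)=s_*\}\le ne^{-m}$.

{\rm(ii)} Let $Y_x$, $|x|\le2$, be $n\times n$ and $\eta$-mobile, and let $\|Y_x-Y_y\|\le2|x-y|$ on $\Omega$. Then $\PP_\Omega\{\min_xs_1(Y_x)\le\beta^{-5}\}\le1/\beta$.
\end{corollary}
\begin{proof}
(i) Sum the bound of Proposition~\ref{p:col}(ii) over an orthonormal basis. Outside an event of probability $ne^{-m}$, the inequality $k_{s_*}\ge4m$ would give $k_{s_*}^2\le60Lns_*^2/\eta^2\le60L$, a contradiction.

(ii) If $s_1(Y_x)\le u$, then some row of $Y_x^{-1}$ has norm at least $1/(u\sqrt n)$. So $\PP_\Omega\{s_1(Y_x)\le u\}\le\pi n^2u^2/\eta^2\le\beta^3u^2$. A grid of step $u$ now gives $\PP_\Omega\{\min_xs_1(Y_x)\le u\}\le20\beta^3u$.
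\end{proof}

The direction in which $Y^{-1}$ is large depends on $Y$, while Proposition~\ref{p:col} needs a fixed vector. The next statement closes this gap.

\begin{proposition}\label{p:sample}
Let $Y(\xi)$ be complex-affine. Given $\xi$, draw a centred complex Gaussian vector $h$ with covariance $Q_s(Y)$. Wherever $q$ is positive and $C^2$, passing from $q$ to the conditional density of $\xi$ given $h$ increases the Levi form of minus the logarithm of the density by at most $s^{-2}\|\dot Yh\|^2$. For several vectors drawn independently, these terms add.
\end{proposition}
\begin{proof}
The conditional density is proportional to
\begin{equation*}
q(\xi)\,\det(1+s^{-2}Y^*Y)\,\exp\bigl(-s^{-2}\|Yh\|^2\bigr).
\end{equation*}
By the Cauchy--Binet formula, the determinant is a sum of squared moduli of polynomials in $\xi$. Hence its logarithm is plurisubharmonic. For several vectors the factors multiply.
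\end{proof}

\section{The spectral gap}

\begin{proposition}\label{p:gap}
Let $X$ be $\sigma$-regular, and let $\gamma=\varepsilon\eta^2/L^5$. The probability that $X$ has an eigenvalue with $|\lambda|\le1$ and $|\Real\lambda|\le\gamma$ is at most $\varepsilon/3$.
\end{proposition}
\begin{proof}
The set in question is covered by at most $3/\gamma$ discs of radius $r=2\gamma$, and $r\le s_*$. It suffices to show that a fixed disc of radius $r$ contains an eigenvalue with probability at most
\begin{equation}\label{e:wegner}
CL^4r^2/\eta^2+\beta^{-48}.
\end{equation}
Let $z$ be its centre and $Y=X-z$. For $s\in\mathcal S$, $s>s_*$, let $\mathcal E_s$ be the event that $\tau(Y)=s$ and $Yy=\zeta y$ for some unit vector $y$ and some $|\zeta|\le r$.

Put $Q=Q_s(Y)$ and $h=Q^{1/2}g$, where $g$ is an independent standard complex Gaussian vector. Then $h^*Y^{-1}h=g^*Dg$ with $D=Q^{1/2}Y^{-1}Q^{1/2}$. On $\mathcal E_s$ the vector $g_0=Q^{-1/2}y$ satisfies $\|g_0\|^2\le2$ and $g_0^*Dg_0=1/\zeta$. Hence $\|D\|\ge1/(2r)$. Averaging over $g$, we have
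\begin{equation*}
\EE|g^*Dg|^2\ge\|D\|^2,\qquad\EE|g^*Dg|^4\le C\bigl(\EE|g^*Dg|^2\bigr)^2,\qquad\EE\|h\|^2\le16m.
\end{equation*}
By the Paley--Zygmund and Markov inequalities, with probability at least $c$ over $g$ we have both $|h^*Y^{-1}h|\ge c/r$ and $\|h\|^2\le Cm$. Put $v=h/\|h\|$, $\nu=\nu(Y,v)$, $F=F(Y,v)$. By~\eqref{e:row}, these two inequalities imply
\begin{equation*}
|F|\le Cmr\,|\nu^*v|.
\end{equation*}

Now condition on $h$, with $\|h\|^2\le Cm$. By Proposition~\ref{p:sample}, the Levi form is at most $\eta^{-2}\|\dot Y\|_F^2+Cms^{-2}\|\dot Yv\|^2$. Directions with $\dot Yv=0$ show that $(Y|_{v^\perp})^T$ is $\eta$-mobile. By~\eqref{e:tau} and Proposition~\ref{p:col}(iii), $\tau(Y)=s$ implies $|\nu^*v|\le s/\eta$ outside an event of probability $e^{-m}$. (For $s=\eta$ this is trivial.)

Next fix $Y|_{v^\perp}$. The map $w\mapsto cm^{-1/2}s\,w\nu v^*$ is admissible and changes $F$ by $cm^{-1/2}sw$. So the event $|F|\le Cmrs/\eta$ has probability at most $Cm^3r^2/\eta^2$. Altogether
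\begin{equation*}
\PP(\mathcal E_s)\le Cm^3r^2/\eta^2+Ce^{-m}.
\end{equation*}
Summing over $s$ and using Corollary~\ref{c:small}(i), we obtain~\eqref{e:wegner}.
\end{proof}

\section{The resolvent along the axis}

In this section $X$ is $\sigma$-regular. We estimate
\begin{equation*}
M(X)=\Bigl\|\int_{-2}^2|X-ix|^{-1}\,dx\Bigr\|.
\end{equation*}
The norm is taken after the integration, and this is where the gain comes from.

Let $W'$ be a Ginibre matrix independent of $X$. Put
\begin{equation*}
T=1+W'/16,\qquad S=TX,\qquad Y_x=S-ixT=T(X-ix),\qquad|x|\le2.
\end{equation*}
We take $\xi=(S,T)$ and $\Omega=\{\|T-1\|\le1/4,\ \|T^{-1}S\|\le1\}$. The density $q$ of $\xi$ is proportional to
\begin{equation*}
p(T^{-1}S)\,|\det T|^{-2n}\exp\bigl(-256n\|T-1\|_F^2\bigr).
\end{equation*}
Consider the open set $\Omega'=\{\|T-1\|<1/2,\ \|S\|<2\}$. There $\log|\det T|$ is pluriharmonic, and the holomorphic map $X=T^{-1}S$ satisfies $\|\dot X\|_F\le2\|\dot S\|_F+8\|\dot T\|_F$. Therefore, on $\Omega'$ and for each $|x|\le2$, the Levi form of $-\log q$ is at most
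\begin{equation}\label{e:levi}
324\,n\sigma^{-2}\bigl(\|\dot S\|_F^2+\|\dot T\|_F^2\bigr)\le\eta^{-2}\bigl(\|\dot Y_x\|_F^2+\|\dot T\|_F^2\bigr).
\end{equation}
A displacement for which the right-hand side is at most $2n$ takes $\Omega$ into $\Omega'$. Consequently, a map $J$ on $\mathbb C^r$, $r\le2n$, is admissible whenever the right-hand side at $Jw$ is at most $\|w\|^2$ for all $w$.

Taking $\dot T=0$, we see that $Y_x$ is $\eta$-mobile. Taking $\dot Y_y=0$ and using $Y_x=Y_y-i(x-y)T$, we see that
\begin{equation}\label{e:mobile}
\text{conditionally on $Y_y$, the matrix $Y_x$ is $\eta|x-y|$-mobile.}
\end{equation}

\begin{proposition}\label{p:far}
Let $s\in\mathcal S$, $\delta=s/\eta$, and $x\ne y$. On $\Omega$, outside an event of probability $2ne^{-m}$, the inequalities $\tau(Y_x)\le s$ and $\tau(Y_y)\le s$ imply
\begin{equation}\label{e:far}
\bigl\|Q_s(Y_x)^{1/2}Q_s(Y_y)^{1/2}\bigr\|\le\frac{16\sqrt L\,\delta}{\delta+|x-y|}.
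\end{equation}
\end{proposition}
\begin{proof}
The left-hand side is at most $1$, which settles the case $s=\eta$. Let $s<\eta$. By~\eqref{e:tau}, both counts $k_s$ are then at least $4m$. Condition on $Y_y$ and apply Proposition~\ref{p:col}(ii) and~\eqref{e:mobile} to an orthonormal eigenbasis of $Q_s(Y_y)$. Outside an event of probability $ne^{-m}$, this gives
\begin{equation*}
\tr\bigl(Q_s(Y_x)Q_s(Y_y)\bigr)\le\frac{60L\delta^2}{|x-y|^2}\cdot\frac{k_s(Y_y)}{k_s(Y_x)}.
\end{equation*}
The same holds with $x$ and $y$ interchanged, and one of the two ratios of counts is at most $1$. The trace dominates the square of the norm in~\eqref{e:far}. Combining this with the bound $1$ proves the claim.
\end{proof}

For points at distance less than $\delta$ we need a joint estimate of the least singular values.

\begin{proposition}\label{p:near}
Let $s\in\mathcal S$, $s>s_*$, and $\delta=s/\eta$. Let either $l=2$, or $l=3$ and $s<\eta$. Let $x_1,\dots,x_l\in[-2,2]$ be distinct, with $d_{ij}=|x_i-x_j|/\delta\le1$. Then, for $0<\alpha_j\le1$,
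\begin{equation*}
\PP_\Omega\bigl\{\tau(Y_{x_j})=s,\ s_1(Y_{x_j})\le\alpha_js\ \text{ for all }j\bigr\}
\le L^C\prod_j\alpha_j^2\prod_{i<j}d_{ij}^{-2}+2e^{-m}.
\end{equation*}
\end{proposition}
\begin{proof}
Write $Y_j=Y_{x_j}$, and let $\mathcal E$ be the event in question. Given $\xi$, draw independent centred complex Gaussian vectors $h_j$ with covariances $Q_s(Y_j)$. Put
\begin{equation*}
h=\sum_jh_j,\qquad v=h/\|h\|,\qquad\nu_j=\nu(Y_j,v),\qquad F_j=F(Y_j,v).
\end{equation*}

Let $\xi\in\mathcal E$. By~\eqref{e:tau} and Markov's inequality, $\sum\|h_j\|^2\le192m$ with probability at least $3/4$. In this case $\|h\|\le24\sqrt m$. Let $y_j$ be a unit right singular vector for $s_1(Y_j)$. The Gaussian variable $h^*y_j$ has variance at least $y_j^*Q_s(Y_j)y_j\ge1/2$. So $|h^*y_j|<1/5$ with probability at most $2/25$. By~\eqref{e:row}, $1/|F_j|\ge|v^*y_j|/s_1(Y_j)$. Hence, with probability at least $1/2$,
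\begin{equation}\label{e:sampled}
\sum_j\|h_j\|^2\le192m,\qquad|F_j|\le120\sqrt m\,\alpha_js\quad\text{for all }j.
\end{equation}
It therefore suffices to bound the probability that $\xi\in\mathcal E\cap\Omega$ and~\eqref{e:sampled} holds, and to multiply by two.

Condition on vectors $h_j$ satisfying the first inequality in~\eqref{e:sampled}. Put $\theta=1/(20\sqrt m)$. We have $s\le\eta$ and $\|\dot Y_j\|_F\le\|\dot Y_i\|_F+\delta\|\dot T\|_F$. By~\eqref{e:levi} and Proposition~\ref{p:sample}, for each $i$ the new Levi form is at most
\begin{equation}\label{e:levi2}
\theta^{-2}\bigl(s^{-2}\|\dot Y_i\|_F^2+\eta^{-2}\|\dot T\|_F^2\bigr)
\end{equation}
on $\Omega'$. This form dominates~\eqref{e:levi}, so it gives a criterion of admissibility in the same way.

Suppose that $l=3$. Condition also on $Y_3$, which determines $\nu_3$. By~\eqref{e:levi2}, the matrix $(Y_1|_{v^\perp})^T$ is $\rho$-mobile with $\rho=\theta\eta|x_1-x_3|=\theta sd_{13}$. On $\mathcal E$ we have $k_s(Y_1)\ge4m$. By Proposition~\ref{p:col}(iii), after discarding an event of probability $e^{-m}$ we may assume that
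\begin{equation}\label{e:angle}
1-|\nu_1^*\nu_3|^2\ge\theta^2d_{13}^2/2.
\end{equation}

Return to conditioning on the $h_j$ alone, and then fix $S|_{v^\perp}$ and $T|_{v^\perp}$. These restrictions determine all the $\nu_j$, and so determine whether~\eqref{e:angle} holds. For $(a,b)\in\mathbb C^{2n}$ consider the direction
\begin{equation*}
\dot Y_2=\theta s\,av^*,\qquad\dot T=i\theta\eta\,bv^*.
\end{equation*}
On it the form~\eqref{e:levi2}, with $i=2$, equals $\|a\|^2+\|b\|^2$. The corresponding change of $F_j$ is $\theta s\,u_j^*(a,b)$, where
\begin{equation*}
u_j=(\nu_j,\zeta_j\nu_j)\in\mathbb C^{2n},\qquad\zeta_j=(x_j-x_2)/\delta.
\end{equation*}
Let $\Gamma$ be the Gram determinant of the $u_j$. Since $u_2=(\nu_2,0)$, the second components show that the distance from $u_1$ to the span of $u_2$ is at least $d_{12}$. Likewise, the distance from $u_3$ to the span of $u_1,u_2$ is at least $d_{23}(1-|\nu_1^*\nu_3|^2)^{1/2}$. In both cases $l=2,3$ we get
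\begin{equation*}
\Gamma\ge\tfrac12\theta^2\prod_{i<j}d_{ij}^2.
\end{equation*}
Apply Proposition~\ref{p:ball} with $(a,b)$ ranging over the span of the $u_j$. The set on which the bounds for the $F_j$ in~\eqref{e:sampled} hold has volume $\Gamma^{-1}\prod_j\pi(2400m\alpha_j)^2$. This proves the proposition.
\end{proof}

\begin{proposition}\label{p:M}
$\PP\bigl\{\|X\|\le1,\ M(X)>L^C\varepsilon^{-1/4}n^{3/5}/\sigma\bigr\}\le\varepsilon$.
\end{proposition}
\begin{proof}
By~\eqref{e:W}, $\|T-1\|\le1/4$ with probability at least $1/2$, independently of $X$. So it suffices to prove the bound on $\Omega$ outside an event of probability $\varepsilon/2$. By Corollary~\ref{c:small}(ii), at the cost of probability $1/\beta$ we may pass to
\begin{equation*}
\Omega_0=\Omega\cap\{\min_xs_1(Y_x)>\beta^{-5}\}.
\end{equation*}
On $\Omega$, operator monotonicity gives $|X-ix|^{-1}\le\frac54|Y_x|^{-1}$.

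\emph{Decomposition by scales.} Let $s\in\mathcal S$. Put $\psi_s(x)=s/s_1(Y_x)$ if $\xi\in\Omega_0$, $\tau(Y_x)=s$, and $s_1(Y_x)\le s$. Otherwise put $\psi_s(x)=0$. Thus $\psi_s\le\beta^5$. Put $\varphi_s(x)=1+\psi_s(x)$ if $\tau(Y_x)\le s$, and $\varphi_s(x)=0$ otherwise. Then, on $\Omega_0$,
\begin{equation}\label{e:decomp}
|Y_x|^{-1}\le\frac1\eta+4\sum_{s\in\mathcal S}\frac{\varphi_s(x)}s\,Q_s(Y_x).
\end{equation}
It is enough to check this for each singular value $a$ of $Y_x$. If $a\ge\eta$, use the first term. If $\tau(Y_x)<a<\eta$, use the term with $a\le s<2a$. If $a\le\tau(Y_x)$, use the term with $s=\tau(Y_x)$.

\emph{Almost orthogonality.} Fix $s$ and put $\delta=s/\eta$. Divide $[-2,2]$ into $4/\delta$ intervals $I$ of length $\delta$, and put
\begin{equation*}
a_I=\frac1\delta\int_I\psi_s(x)\,dx.
\end{equation*}
Define $V:\mathbb C^n\to L^2([-2,2];\mathbb C^n)$ by $(Vy)(x)=\varphi_s(x)^{1/2}Q_s(Y_x)^{1/2}y$. Then $V^*V=\int\varphi_s(x)Q_s(Y_x)\,dx$, while $VV^*$ has the kernel
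\begin{equation*}
\varphi_s(x)^{1/2}\,Q_s(Y_x)^{1/2}Q_s(Y_y)^{1/2}\,\varphi_s(y)^{1/2}.
\end{equation*}
Let $\mathcal B_s$ be the set of pairs $(x,y)$ at which this kernel is non-zero and~\eqref{e:far} fails. On $\mathcal B_s$ we estimate the scalar majorant of the kernel in the Hilbert--Schmidt norm. Elsewhere we use~\eqref{e:far} and the Schur test with the test function $\varphi_s^{1/2}$. This gives
\begin{align}
\Bigl\|\int\frac{\varphi_s(x)}sQ_s(Y_x)\,dx\Bigr\|
&\le\frac{16\sqrt L}s\sup_x\int\frac{\delta\,\varphi_s(y)}{\delta+|x-y|}\,dy+2\beta^6|\mathcal B_s|^{1/2}\notag\\
&\le\frac{CL^{3/2}}\eta\bigl(1+\max_Ia_I\bigr)+2\beta^6|\mathcal B_s|^{1/2}.\label{e:schur}
\end{align}
By Proposition~\ref{p:far}, the expectation of the area $|\mathcal B_s|$ over $\Omega_0$ is at most $32ne^{-m}$. So, outside an event of probability $1/\beta$, the last terms in~\eqref{e:schur} have sum at most $1$ over $s\in\mathcal S$.

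\emph{Moments of $a_I$.} We claim that
\begin{equation}\label{e:mom}
\EE a_I^5\le L^C\quad(s<\eta),\qquad\EE a_I^4\le L^C\quad(s=\eta).
\end{equation}
For $s=s_*$, Corollary~\ref{c:small}(i) gives $\EE\psi_s(x)^5\le\beta^{25}ne^{-m}\le1$, which suffices.

Let $s>s_*$. The non-zero values of $\psi_s$ lie in $[1,\beta^5]$, which is covered by $CL$ dyadic intervals. Summing Proposition~\ref{p:near} over these intervals, we get, for $x_j\in I$ and the permitted values of $l$,
\begin{equation}\label{e:second}
\EE\prod_{j=1}^l\psi_s(x_j)^2\le L^C\prod_{i<j}d_{ij}^{-2}.
\end{equation}
Suppose that $s<\eta$. Take $x_1<\dots<x_5$ in $I$ and put $g_j=(x_{j+1}-x_j)/\delta$. Apply the Cauchy--Schwarz inequality to the groups $\{x_2,x_4\}$ and $\{x_1,x_3,x_5\}$. By~\eqref{e:second},
\begin{equation*}
\EE\prod_{j=1}^5\psi_s(x_j)\le\frac{L^C}{d_{13}\,d_{24}\,d_{15}\,d_{35}}\le\frac{L^C}{g_1g_2g_3g_4}.
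\end{equation*}
Therefore
\begin{equation*}
\EE a_I^5\le5!\int_{[0,1]^4}\min\Bigl(\beta^{25},\frac{L^C}{g_1g_2g_3g_4}\Bigr)\,dg\le L^C.
\end{equation*}
In the last step the set where some $g_j<\beta^{-25}$ is treated separately. For $s=\eta$, two groups of two points give the integrand $\min(\beta^{20},L^C/(g_1g_3))$ for the fourth moment. This proves~\eqref{e:mom}.

\emph{Conclusion.} Over all $s\in\mathcal S$ there are at most $16\sqrt n$ intervals $I$, and four of them belong to $s=\eta$. By~\eqref{e:mom} and Markov's inequality, outside an event of probability $\varepsilon/4$ all of them satisfy
\begin{equation*}
a_I\le L^C\max\bigl((\sqrt n/\varepsilon)^{1/5},\ \varepsilon^{-1/4}\bigr)\le L^C\varepsilon^{-1/4}n^{1/10}.
\end{equation*}
Substitute this into~\eqref{e:schur} and~\eqref{e:decomp}, and recall that $1/\eta=54\sqrt n/\sigma$.
\end{proof}

\begin{corollary}\label{c:calc}
Outside an event of probability $\varepsilon$, the inequality $\|X\|\le1$ implies
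\begin{equation*}
\|f(X)\|\le\frac{L^C\,n^{3/5}}{\varepsilon^{1/4}\sigma}\,\sup|f|
\end{equation*}
simultaneously for all bounded analytic functions $f$ on $\{|z|<2,\ \Real z\ne0\}$.
\end{corollary}
\begin{proof}
Almost surely $X$ has no imaginary eigenvalues. For unit vectors $y$ and $v$, the singular value decomposition gives
\begin{equation*}
|v^*(X-ix)^{-1}y|\le\bigl(v^*|X-ix|^{-1}v\bigr)^{1/2}\bigl(y^*|(X-ix)^*|^{-1}y\bigr)^{1/2}.
\end{equation*}
The matrix $|(X-ix)^*|$ is the complex conjugate of $|X^T-ix|$. Hence the integral of the left-hand side over $[-2,2]$ is at most $(M(X)M(X^T))^{1/2}$. Write $f(X)$ by Cauchy's formula, and let the two contours tend to the boundaries of the two half-discs. On $|z|=2$ the resolvent has norm at most $1$, so
\begin{equation*}
\|f(X)\|\le\Bigl(2+\frac1\pi\sqrt{M(X)M(X^T)}\Bigr)\sup|f|.
\end{equation*}
Apply Proposition~\ref{p:M} to $X$ and $X^T$, with $\varepsilon/2$ in place of $\varepsilon$.
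\end{proof}

\section{The estimate}\label{s:est}

We can now state the main theorem.

\begin{theorem}\label{t:main}
There are absolute constants $C$ and $C_0$ with the following property. Let $n\ge2$, $0<\sigma\le1$, $0<\varepsilon\le1$, and $L=\log(C_0n/(\sigma\varepsilon))$. Let $X$ be a $\sigma$-regular random $n\times n$ matrix. Then, outside an event of probability at most $\varepsilon$, the inequality $\|X\|\le1$ implies
\begin{gather}
\min(\gamma^-,\gamma^+)\ge\frac{\varepsilon\sigma^2}{L^Cn},\label{e:a}\\
\|\G(X,t)\|\le\frac{L^C\,n^{3/5}}{\varepsilon^{1/4}\sigma}\cdot
\begin{cases}e^{-\gamma^-t/2},&t>0,\\e^{\gamma^+t/2},&t<0,\end{cases}\label{e:b}\\
\int_{-\infty}^\infty\|\G(X,t)\|\,dt\le\frac{L^C\,n^{3/2}}{\varepsilon\sigma^2}.\label{e:c}
\end{gather}
\end{theorem}

\begin{remark}
Letting $t\to\pm0$ in~\eqref{e:b} bounds $\|P^\pm\|$ and $\|\sign X\|$. The right-hand side of~\eqref{e:c} bounds the ratio $\sup\|x(t)\|/\sup\|f(t)\|$ for the bounded solution of $x'-Xx=f$.
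\end{remark}

\begin{remark}
The estimates in~\cite{KK18,KK} hold for every matrix without imaginary eigenvalues. Theorem~\ref{t:main} excludes a set of small probability, and in exchange replaces their exponential factors by $n^{3/5}$. Its proof uses the complex structure and the smoothness of the density. It says nothing about real or discrete perturbations.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Let $\|X\|\le1$ and $\gamma=\varepsilon\eta^2/L^5$. By Proposition~\ref{p:gap}, $\gamma^\pm>\gamma$ outside an event of probability $\varepsilon/3$. This is~\eqref{e:a}.

There are at most $CL$ numbers $a=2^{-j}$ in $[\gamma/2,1]$. The matrices $(X\pm a)/2$ are $\sigma/2$-regular and have norm at most $1$. Apply Corollary~\ref{c:calc} to all of them, with $\varepsilon/(CL)$ in place of $\varepsilon$, so that the total exceptional probability is at most $\varepsilon/3$.

Let $t>0$. If $\gamma^-=\infty$, then $\G(X,t)=0$. Otherwise choose $a=2^{-j}$ in $[\gamma^-/2,\gamma^-)$. Put $f(z)=e^{(2z-a)t}$ for $\Real z<0$ and $f(z)=0$ for $\Real z>0$. Then $f((X+a)/2)=\G(X,t)$ and $\sup|f|\le e^{-\gamma^-t/2}$. The case $t<0$ is symmetric. This proves~\eqref{e:b}.

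The function $e^{\pm\gamma t}\G(X,t)$ is Green's function of $X\pm\gamma$. The Cauchy--Schwarz inequality and Plancherel's theorem give
\begin{equation*}
\Bigl(\int\|\G(X,t)\|\,dt\Bigr)^2\le\frac1\gamma\int e^{2\gamma|t|}\|\G(X,t)\|_F^2\,dt
\le\frac1{2\pi\gamma}\sum_\pm\int\|(X\pm\gamma-i\omega)^{-1}\|_F^2\,d\omega.
\end{equation*}
The range $|\omega|>2$ contributes at most $2n$ to each of the last integrals. For $|\omega|\le2$, both resolvents have norm at most $\beta^5$ outside an event of probability $2/\beta$, by Corollary~\ref{c:small}(ii). By Proposition~\ref{p:col}(i), the squared norm of each row, truncated at $\beta^{10}$, has expectation at most $CL/\eta^2$. By Markov's inequality, outside an event of total probability $\varepsilon/3$ both integrals are at most $CLn/(\varepsilon\eta^2)$. This proves~\eqref{e:c}.
\end{proof}

\begin{corollary}\label{c:gauss}
Let $n$, $\sigma$, $\varepsilon$ be as in Theorem~\ref{t:main}, let $\|A\|\le1$, and let $B=A+\sigma W$. Then~\eqref{e:intro} holds with probability at least $1-\varepsilon-2e^{-n}$.
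\end{corollary}
\begin{proof}
Apply Theorem~\ref{t:main} to the $\sigma/5$-regular matrix $X=B/5$. Use~\eqref{e:W} and the identity $\G(B,t)=\G(X,5t)$.
\end{proof}

\section{The sharpness of the exponents}

\begin{theorem}\label{t:sharp}
For every $\varepsilon>0$ there is $c_\varepsilon>0$ such that, for all sufficiently large $n$, the Ginibre matrix $W$ satisfies
\begin{equation*}
\|P^-\|\ge c_\varepsilon n^{3/5},\qquad\min(\gamma^-,\gamma^+)\le\frac1{c_\varepsilon n},\qquad
\sup_{\omega\in\mathbb R}\|(i\omega-W)^{-1}\|\ge c_\varepsilon n^{3/2}
\end{equation*}
with probability at least $1-\varepsilon$.
\end{theorem}

\begin{remark}
We have $\G(W,+0)=P^-$, and $\G(W,\cdot)$ cannot decay on both half-lines at a rate greater than $\min(\gamma^-,\gamma^+)$. The last supremum is at most $\int\|\G(W,t)\|\,dt$. So each of the three powers of $n$ in~\eqref{e:intro} is optimal.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{t:sharp}]
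We work with $\Xi=\sqrt n\,W$ and use the following standard facts~\cite{Gin,HKPV}. The eigenvalues of $\Xi$ form a determinantal process with a projection kernel. Its correlation functions satisfy $\rho_1\le1/\pi$ and, for $|z|,|z'|\le0.9\sqrt n$,
\begin{equation*}
\rho_1(z)=\pi^{-1}+O(e^{-cn}),\qquad\rho_2(z,z')=\pi^{-2}\bigl(1-e^{-|z-z'|^2}\bigr)+O(e^{-cn}).
\end{equation*}
The integral of $\rho_1$ over $|z|\ge2\sqrt n$ tends to zero. In the Schur form with the eigenvalues in uniformly random order, the entries above the diagonal are independent standard complex Gaussians, independent of the eigenvalues.

Let $\PP'$ denote the law conditioned on the first $l\le2$ eigenvalues $\lambda_1,\dots,\lambda_l$. Under $\PP'$, the matrix $\Xi$ is unitarily similar to
\begin{equation*}
\begin{pmatrix}\Theta&E\\0&\Xi'\end{pmatrix}.
\end{equation*}
Here $\Theta$ is the leading $l\times l$ block of the Schur form, $E$ has independent standard Gaussian entries, and $\Xi'$ has density proportional to $\prod_{i\le l}|\det(\Xi'-\lambda_i)|^2\exp(-\|\Xi'\|_F^2)$. The three blocks are independent. The eigenvalues $\mu_j$ of $\Xi'$ form a determinantal process with a projection kernel. Its intensity is at most $\rho_1$ and has total mass $n-l$.

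\emph{A Gaussian row of the resolvent.} Fix $|z|\le\sqrt n/2$, and let $g$ be a standard Gaussian row independent of $\Xi'$. We claim that, uniformly in $z$ and the $\lambda_i$,
\begin{equation}\label{e:rowlow}
\lim_{\theta\to0}\limsup_{n\to\infty}\PP'\bigl\{\|g(z-\Xi')^{-1}\|<\theta\sqrt n\bigr\}=0.
\end{equation}
We use the product formula of Bourgade and Dubach~\cite{BD}. In a Schur basis of $\Xi'$, the row $y=g(z-\Xi')^{-1}$ satisfies $(z-\mu_j)y_j=g_j+\sum_{i<j}y_i\Xi'_{ij}$. Given the eigenvalues and the previous columns, the right-hand side is Gaussian with variance $1+\sum_{i<j}|y_i|^2$. Hence
\begin{equation*}
\log(1+\|y\|^2)=\sum_j\log\Bigl(1+\frac{|\xi_j|^2}{|z-\mu_j|^2}\Bigr),
\end{equation*}
where the $\xi_j$ are independent standard complex Gaussians, independent of the $\mu_j$.

Put $\chi(\mu)=|z-\mu|^{-2}$ for $1\le|z-\mu|\le\sqrt n/4$, and $\chi(\mu)=0$ otherwise. The last sum is at least
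\begin{equation*}
\sum_j|\xi_j|^2\chi(\mu_j)-\frac12\sum_j|\xi_j|^4\chi(\mu_j)^2.
\end{equation*}
The first of these sums has mean $\log n-O(1)$. Its variance is at most $2\int\chi^2\rho_1\le2$, because the process is determinantal. The second sum has mean at most $2$. Chebyshev's and Markov's inequalities give~\eqref{e:rowlow}.

\emph{A close pair exists.} Fix a large number $b$ and put $d=bn^{-1/10}$. Let $\mathcal N$ count the pairs of eigenvalues with
\begin{equation}\label{e:pair}
\Real\lambda_1<0<\Real\lambda_2,\qquad|\lambda_1|\le\sqrt n/2,\qquad|\lambda_1-\lambda_2|\le d.
\end{equation}
Integrating $\rho_2$ gives $\EE\mathcal N\asymp\sqrt n\,d^5=b^5$ for large $n$. By Fischer's determinant inequality, $\rho_4\le\rho_2\otimes\rho_2$ and $\rho_3\le\rho_2\otimes\rho_1$. So the variance of $\mathcal N$ is at most $(1+2d^2)\EE\mathcal N$, and $\PP\{\mathcal N=0\}\le Cb^{-5}$. For any unitarily invariant event $\mathcal E$ it follows that
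\begin{equation}\label{e:palm}
\PP(\mathcal E)\le\PP\{\mathcal N=0\}+\EE(\mathcal N\mathbf1_{\mathcal E})\le Cb^{-5}+Cb^5\sup\PP'(\mathcal E),
\end{equation}
where the supremum is over the pairs~\eqref{e:pair}.

\emph{A close pair makes $P^-$ large.} We work under $\PP'$ for such a pair. Put $z_0=i\Imag\lambda_1$ and $r=n^{-1/20}$, so that $d=o(r)$. With probability $1-o(1)$, all the $\mu_j$ satisfy $|\mu_j-z_0|>r$ and $|\mu_j|<2\sqrt n$. In this case
\begin{equation*}
P^-=P_1+\frac1{2\pi i}\int_\Gamma(z-\Xi)^{-1}\,dz,
\end{equation*}
where $P_1$ is the eigenprojector of $\lambda_1$, and $\Gamma$ is the boundary of the region $\{\Real z<0,\ |z|<2\sqrt n,\ |z-z_0|>r\}$. We compare the upper right blocks of the two terms.

The upper right block of the resolvent is $(z-\Theta)^{-1}E(z-\Xi')^{-1}$. The matrix $z-\Xi'$ is $1$-mobile. By Proposition~\ref{p:col}(i), $\EE\|y(z-\Xi')^{-1}\|\le C\|y\|$ for every fixed row $y$. On $\Gamma$ we have
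\begin{equation*}
\|(z-\Theta)^{-1}\|\le C\bigl(|z-z_0|^{-1}+|\Theta_{12}|\,|z-z_0|^{-2}\bigr).
\end{equation*}
So the upper right block of the integral has expected norm at most $C\sqrt n\,(\log n+1/r)=O(n^{11/20})$.

The upper right block of $P_1$ is $\Pi E(\lambda_1-\Xi')^{-1}$, where the only non-zero row of $\Pi$ is $\bigl(1,\ \Theta_{12}/(\lambda_1-\lambda_2)\bigr)$. Its norm is at least
\begin{equation*}
\frac{|\Theta_{12}|}{d}\,\|g(\lambda_1-\Xi')^{-1}\|,
\end{equation*}
where $g$ is a standard Gaussian row independent of $\Xi'$. Since $\sqrt n/d=n^{3/5}/b$ and $11/20<3/5$, relation~\eqref{e:rowlow} gives, for fixed $b$,
\begin{equation*}
\lim_{\theta\to0}\limsup_{n\to\infty}\ \sup\PP'\{\|P^-\|<\theta n^{3/5}\}=0.
\end{equation*}
The first assertion follows from~\eqref{e:palm}, on choosing first $b$ and then $\theta$.

\emph{An eigenvalue near the axis.} The number of eigenvalues with $|\Real\lambda_1|\le b/\sqrt n$ and $|\lambda_1|\le\sqrt n/2$ has mean of order $b$, and its variance does not exceed its mean. So it vanishes with probability at most $C/b$. This gives the second assertion.

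Condition on such an eigenvalue, so that $l=1$, and put $z_0=i\Imag\lambda_1$. Then
\begin{equation*}
\|(z_0/\sqrt n-W)^{-1}\|=\sqrt n\,\|(z_0-\Xi)^{-1}\|\ge\frac nb\,\|E(z_0-\Xi')^{-1}\|.
\end{equation*}
The third assertion follows from~\eqref{e:rowlow} and the analogue of~\eqref{e:palm}.
\end{proof}

\begin{remark}
The power of $\sigma$ in the first factor of~\eqref{e:intro} cannot be lowered either, even at the cost of a higher power of $n$. Let $J$ be the upper triangular nilpotent Jordan block. Let $B$ have no imaginary eigenvalues, with $\|B-J\|\le\delta$ and $2^{-n}\le\delta$. Put $K=\sup_t\|\G(B,t)\|$ and $y_z=(1,z,\dots,z^{n-1})^T$. For $|z|=1/2$ we have $\|(z-B)y_z\|\le3\delta$. For $\Real z>0$ we have
\begin{equation*}
P^-=\int_0^\infty e^{-zt}\G(B,t)(z-B)\,dt,
\end{equation*}
and there is a similar formula for $P^+$ when $\Real z<0$. Hence the first coordinate $\phi(z)$ of $P^-y_z$ is a polynomial which, on the circle $|z|=1/2$, differs from the indicator of $\{\Real z<0\}$ by at most $3K\delta/|\Real z|$.

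Put $z=e^{i\vartheta}/2$ and integrate against $e^{2i\vartheta}\cos\vartheta\,d\vartheta$. The polynomial gives $0$ and the indicator gives $-2/3$. Therefore $K\ge1/(18\pi\delta)$. By~\eqref{e:W}, this applies to $B=J+\sigma W$ with $\delta=4\sigma$ and $n=\lceil\log_2(1/\sigma)\rceil$. We do not claim that the bounds are optimal jointly in $n$ and $\sigma$, or that the logarithms are needed.
\end{remark}

\end{document}
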